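\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Inf}{\mathbf{Inf}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
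\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ent}{ent}

\title{The Price of Non-Adaptivity in Learning Quantum Juntas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{quantum $k$-junta} is an $n$-qubit unitary supported on $k$ unknown qubits. Chen, Nadimpalli, and Yuen learn such a unitary to normalized Frobenius distance $\eps$ with $O(4^k/\eps^2)$ queries, all of which can be made in parallel. The bound is known to improve to $O(4^k/\eps)$ if the queries may be adaptive, and also if the $k$ qubits are given. We show that when neither is available, the original bound is optimal until $\eps$ is exponentially small. For $n\ge Ck^5$ and $\eps$ below an absolute constant, we prove:
\begin{enumerate}
\item An $\Omega(4^k/\eps^2)$ lower bound for non-adaptive learning whenever $\eps\ge 3^{-(3/8-\eta)k}$, for any fixed $\eta>0$. It allows arbitrary entangled inputs, inverse and controlled queries, and arbitrary joint measurements. The constant $3/8$ cannot be increased.
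\item A non-adaptive lower bound of $\Omega(\min\{3.9^k/\eps^2,\,6.19^k/\eps\})$ with no further restriction on $\eps$, and a non-adaptive learner that makes $O(6.33^k/\eps)$ queries.
\end{enumerate}
With two rounds of parallel queries, $O(k4^k/\eps)$ queries suffice. The lower bounds come from monogamy of entanglement: one input state cannot be well suited to every possible location of the junta.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Estimating an unknown unitary to accuracy $\eps$ by repeating a one-query experiment has a cost proportional to $1/\eps^2$. Using many queries coherently can reduce this to $1/\eps$, the \emph{Heisenberg limit}. For a general $d$-dimensional unitary, the coherence can come from long adaptive sequences of queries \cite{HKOT23} or from one layer of parallel queries on an entangled state \cite{YRC20,HLY26}. Both methods use $O(d^2/\eps)$ queries, so parallelism costs nothing.

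We study the same question for \emph{quantum $k$-juntas}, the $n$-qubit unitaries of the form $V_S\otimes I_{\overline S}$ with $|S|=k$. Chen, Nadimpalli, and Yuen \cite{CNY23} showed that they can be learned with $O(4^k/\eps^2)$ queries, however large $n$ is. Each query of their learner prepares a Choi--Jamio\l kowski state, so all the queries can be made at once, before anything is known about $S$.

\begin{problem}[Learning quantum $k$-juntas non-adaptively]
\label{prob:main}
Apply an unknown quantum $k$-junta $U$ in parallel to $m$ registers of a state chosen in advance. Then measure, and output a unitary $\widetilde U$ such that $\dist(U,\widetilde U)\le\eps$ with probability at least $9/10$. How small can $m$ be?\footnote{Here $\dist$ is the normalized Frobenius distance up to a phase, as in \cite{CNY23}. See Section~\ref{subsec:model} for the definitions.}
\end{problem}

There are two reasons to expect the answer to be about $4^k/\eps$. If $S$ is known, this many parallel queries suffice \cite{YRC20}. If $S$ is unknown, this many adaptive queries suffice \cite{GL25}. Our first main result is that the expectation is wrong, and that the learner of \cite{CNY23} is optimal up to a constant factor over an exponentially wide range of accuracies.

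\begin{theorem}[Informal version of Corollary~\ref{cor:lb}]
Let $n\ge Ck^5$ and $\eps\le\eps_0$, where $C$ and $\eps_0$ are absolute constants. For fixed $\eta>0$ and $\eps\ge3^{-(3/8-\eta)k}$, learning quantum $k$-juntas non-adaptively requires $\Omega(4^k/\eps^2)$ queries. For every $\eps\le \eps_0$, it requires $\Omega(\min\{3.9^k/\eps^2,\,6.19^k/\eps\})$ queries.
\end{theorem}

Since $3^{3/8}>3/2$, the first bound covers $(2/3)^k\le\eps\le\eps_0$. Our second main result is an algorithm which shows that the threshold is sharp, and that the base $6.19$ is within three percent of the truth.

\begin{theorem}[Informal version of Corollary~\ref{cor:ub}]
For every $n$, quantum $k$-juntas can be learned non-adaptively with $O(k^240^{k/2}/\eps)=O(6.33^k/\eps)$ queries. For fixed $\eta>0$ and $\eps\le3^{-(3/8+\eta)k}$, they can be learned non-adaptively with $2^{-\Omega(k)}\cdot O(4^k/\eps^2)$ queries.
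\end{theorem}

Finally, one adaptive step removes the exponential penalty.

\begin{theorem}[Informal version of Theorem~\ref{thm:two}]
For every $n$, quantum $k$-juntas can be learned with $O(k4^k/\eps)$ queries made in two parallel rounds.
\end{theorem}

\paragraph{Organization.} Section~\ref{subsec:related} discusses earlier work, Section~\ref{subsec:techniques} outlines the proofs, and Section~\ref{sec:prelims} collects background. The lower bound is in Section~\ref{sec:lb}, the non-adaptive learner in Section~\ref{sec:ub}, and the two-round learner in Section~\ref{sec:two}.

\subsection{Related Work}
\label{subsec:related}

Table~\ref{table:summary} places our bounds next to the known ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Support & Queries & Bound & Reference\\
\midrule
Known & One round & $O(4^k/\eps)$ & \cite{YRC20}\\
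Unknown & Adaptive & $O(4^k/\eps)$ & \cite{GL25}\\
Unknown & One round & $O(4^k/\eps^2)$ & \cite{CNY23}\\
\midrule
Unknown & One round & $\Omega(4^k/\eps^2)$ if $\eps\ge3^{-(3/8-\eta)k}$ & Corollary~\ref{cor:lb}\\
Unknown & One round & $\Omega(\min\{3.9^k/\eps^2,\,6.19^k/\eps\})$ & Corollary~\ref{cor:lb}\\
Unknown & One round & $O(6.33^k/\eps)$ & Corollary~\ref{cor:ub}\\
Unknown & Two rounds & $O(k4^k/\eps)$ & Theorem~\ref{thm:two}\\
\bottomrule
\end{tabular}
\caption{Learning quantum $k$-juntas. The lower bounds assume $n\ge Ck^5$ and $\eps\le\eps_0$.}
\label{table:summary}
\end{table}

\paragraph{Testing and Learning Quantum Juntas.} The learner of \cite{CNY23} builds on the Fourier sampling algorithm of At\i c\i\ and Servedio \cite{AS07} and on the notion of influence due to Montanaro and Osborne \cite{MO10}. It comes with a lower bound of $\Omega(4^k\log(1/\eps)/k)$. Grewal and Liang \cite{GL25}, building on Haah, Kothari, O'Donnell, and Tang \cite{HKOT23}, showed that the adaptive complexity in diamond distance is $\Theta(4^k/\eps)$. These lower bounds hold for adaptive learners that are told $S$, so they cannot exceed $O(4^k/\eps)$. To our knowledge, no stronger bound was known for non-adaptive learners. Ours also apply to diamond distance, which dominates $\dist$ up to a constant factor. The testing bounds of \cite{CNY23} were recently made tight by Bao, Gao, and Yao \cite{BGY26}.

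\paragraph{Parallel and Sequential Queries.} Parallel queries are optimal for covariant estimation of a group of unitaries \cite{CDP08}. Juntas form a union of groups, so that theorem does not apply. For the full unitary group, the parallel bound of Yang, Renner, and Chiribella \cite{YRC20} was extended to diamond distance by He, Li, and Yang \cite{HLY26} and, near-optimally, by Scully and Zhou \cite{SZ26}. The latter authors ask which other learning tasks can be parallelized for free. Sequential queries are known to help in some discrimination problems \cite{BMQ22} and in local multiparameter metrology \cite{Yua16}. The preprint \cite{QM26} proves a lower bound for non-adaptive tomography experiments followed by classical post-processing. We place no restriction on quantum memory or on the final measurement.

\subsection{Our Techniques}
\label{subsec:techniques}

\subsubsection{The Lower Bound}

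Near the identity, the sensitivity of an input state to the coefficient of a Pauli operator $\sigma_x$ is the variance of $\sum_{t\le m}\sigma_x^{(t)}$, where $t$ indexes the queries. The Heisenberg limit needs this variance to grow like $m^2$. When $S$ is hidden among many qubits, monogamy of entanglement suggests that the qubits of $S$ are nearly unentangled with each other. In a product state, Pauli operators of weight $w$ have mean squared expectation at most $3^{-w}$. Most Pauli operators on $S$ have weight about $3k/4$, which is where $3^{-3k/8}$ comes from.

Two things stand between this intuition and a proof. First, a few GHZ states make all the variances large while carrying little information. We therefore give the learner a summary of the input state, of length a small multiple of the number of unknown parameters, and bound the variances conditioned on it. Second, the quantities of interest are exponentially small, while de Finetti theorems for $n=\mathrm{poly}(k)$ have inverse-polynomial error. We instead write the measurement outcome of each qubit as a prediction plus a residual, and expand $\sigma_x$ accordingly. Terms with few residuals have small norm and can be estimated from a sample of the queries. Terms with many residuals are nearly orthogonal across queries once we average over $S$.

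Conditioning on a random sample in order to remove correlations is the \emph{pinning} method \cite{Mon08,RT12}, which Brand\~ao and Harrow \cite{BH13} applied to quantum states. The comparison with a linear estimator in Lemma~\ref{lem:blocks} follows El Alaoui and Montanari \cite{EM22}, and the sampling step is Maurey's empirical method. The factor $3^{-w}$ is familiar from classical shadows \cite{HKP20} and from the commutation index of local Pauli operators \cite{ACKK24}.

\subsubsection{The Upper Bounds}

A non-adaptive learner can still choose its \emph{measurements} adaptively. Ours first finds a coarse estimate $V$ and applies $V^\dagger$ to the stored outputs. This is the shift to the identity of \cite{HKOT23}, performed after the queries. It leaves a unitary $e^{iH}$ with $H$ small. We measure the expectation of $H$ in random product states by parallel phase estimation. A Fourier transform then gives the Pauli coefficients of $H$, with variance amplified by $3^w$ at weight $w$. For weights where this is too costly, we use Choi--Jamio\l kowski states instead.

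\subsection{Future Work}

For very small $\eps$, our bounds leave the base of the exponential between $6.19$ and $\sqrt{40}\approx6.325$. We also do not know whether the lower bound already holds for $n=O(k)$, or whether the factor $k$ in the two-round bound is needed.

\section{Preliminaries}
\label{sec:prelims}

Logarithms are to base $2$, and $\ent(\cdot)$ is the binary entropy function. Implied constants are absolute unless stated otherwise, and we have not tried to optimize them.

\subsection{Unitaries and the Query Model}
\label{subsec:model}

Let $\tau$ be the normalized trace, so that $\tau(I)=1$. We write $\|A\|_2^2=\tau(A^\dagger A)$, and $\|A\|_\infty$ for the operator norm. Vectors have the Euclidean norm $\|\cdot\|$. The distance of \cite{CNY23} is
\[
\dist(U,V)=\tfrac1{\sqrt2}\min_\theta\|e^{i\theta}U-V\|_2=\sqrt{1-|\tau(U^\dagger V)|}.
\]

\begin{definition}[Non-adaptive learner]
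\label{def:model}
A \emph{query register} consists of $n$ qubits and a control $\nu\in\{-1,0,1\}$. A query applies $\sum_\nu\ket\nu\bra\nu\otimes U^\nu$ to it. An $m$-query \emph{non-adaptive learner} prepares a \emph{probe} state $\ket\psi$ on $m$ query registers and an ancilla, queries each register once, and performs an arbitrary measurement whose outcome is an $n$-qubit unitary. Let $Q(n,k,\eps)$ be the least $m$ for which such a learner solves Problem~\ref{prob:main} for all quantum $k$-juntas.
\end{definition}

Purification shows that a pure probe loses no generality. Our algorithms, like the learner of \cite{CNY23}, use only \emph{forward} queries, meaning $\nu=1$.

\begin{lemma}
\label{lem:exp}
For Hermitian $H,H'$ we have $\|e^{iH}-e^{iH'}\|_2\le\|H-H'\|_2$. If both are traceless with operator norm at most $1/10$, then $\dist(e^{iH},e^{iH'})\ge\frac12\|H-H'\|_2$.
\end{lemma}

\begin{proof}
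Put $X=H-H'$. The first claim follows from $e^{iH}-e^{iH'}=i\int_0^1e^{iuH}Xe^{i(1-u)H'}du$. For the second, the power series gives $\|e^{iH}-e^{iH'}-iX\|_2\le(e^{0.1}-1)\|X\|_2\le0.11\|X\|_2$. Also $|\tau(e^{-iH'}X)|=|\tau((e^{-iH'}-I)X)|\le0.1\|X\|_2$. So the component of $e^{iH}$ orthogonal to $e^{iH'}$ has norm at least $0.79\|X\|_2$, and $0.79/\sqrt2>1/2$.
\end{proof}

\subsection{The Pauli Decomposition and Influence}

For $x\in\{0,1,2,3\}^n$, let $\sigma_x$ be the corresponding Pauli operator, $\supp(x)$ the set of its non-identity positions, and $|x|=|\supp(x)|$. Every operator expands as $A=\sum_x\widehat A(x)\sigma_x$, with $\|A\|_2^2=\sum_x|\widehat A(x)|^2$. Let $\Pi_TA$ be the part of the expansion with $\supp(x)\subseteq T$. If $P$ is a uniformly random Pauli operator on $\overline T$, then $\Pi_TA=\E[PAP]$. The \emph{influence} of $\overline T$ is
\begin{equation}
\label{eq:inf}
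\Inf_{\overline T}[A]=\|A-\Pi_TA\|_2^2=\tfrac12\E\|A-PAP\|_2^2.
\end{equation}
It is at most $\sum_{j\notin T}\Inf_j[A]$, where $\Inf_j[A]=\sum_{x_j\ne0}|\widehat A(x)|^2$.

One query to $U$ on halves of $n$ EPR pairs prepares the \emph{Choi--Jamio\l kowski (CJ) state}, whose amplitudes in the Bell basis are $\widehat U(x)$. Measuring it in that basis is called \emph{Pauli sampling}. To \emph{restrict} a CJ state to $T$, we test whether all pairs outside $T$ are still EPR pairs. The test passes with probability $1-\Inf_{\overline T}[U]$ and leaves the normalized coefficient vector of $\Pi_TU$.

\subsection{Monogamy and Holevo Information}

A \emph{random Pauli measurement} of a qubit picks $a\in\{1,2,3\}$ uniformly, measures $\sigma_a$, and reports $Y=\pm3e_a\in\mathbb R^3$ according to the outcome. Thus $\|Y\|=3$. A product of coordinates of outcomes on distinct qubits has the same expectation as the corresponding Pauli operator.

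\begin{fact}
\label{fact:monogamy}
For any state and distinct qubits $s,t_1,\dots,t_r$,
\[
\|\E Y_s\|\le1,\qquad \E[Y_s\cdot Y_{t_1}]\le1,\qquad \sum_{i=1}^r\E[Y_s\cdot Y_{t_i}]\ge-(r+2).
\]
\end{fact}

Indeed, $\E Y_s$ is a Bloch vector. The other two claims are the standard bounds for the Heisenberg interaction on a star (cf.\ \cite{LM62}). When $t_1,\dots,t_r$ have total spin $J\le r/2$, the operator $\sum_i\sum_{a=1}^3\sigma_a^{(s)}\sigma_a^{(t_i)}$ has eigenvalues in $\{2J,-2J-2\}$.

For states $\omega_h$ indexed by a uniformly random $h\in\{\pm1\}^{\cP}$, let $\cI(\omega_h)$ be the Holevo information, that is, the quantum mutual information between $h$ and the state. It does not increase under channels, including measurements.

\begin{fact}
\label{fact:holevo}
\textup{(a)} Discarding a subsystem of dimension $q$ decreases $\cI$ by at most $2\log q$.

\noindent\textup{(b)} For pure states, writing $h^x$ for $h$ with coordinate $x$ flipped,
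\[
\cI(\psi_h)\le\sum_{x\in\cP}\E_h\ent\Big(\frac{1-|\langle\psi_h|\psi_{h^x}\rangle|}2\Big).
\]
\end{fact}

Part (a) is the dimension bound on conditional mutual information. For (b), the chain rule and independence of the coordinates bound $\cI$ by the sum over $x$ of the information about $h_x$ given all other coordinates. Each term is the entropy of an equal mixture of two pure states.

\section{An $\Omega(4^k/\eps^2)$ Lower Bound for Non-Adaptive Learning}
\label{sec:lb}

The general bound has a weight threshold $w$, and a truncation level $\ell$ that trades the size of $n$ against a lower-order loss. Define
\[
D_w=\sum_{i\ge w}\binom ki3^i\qquad\text{and}\qquad\Lambda=\sum_{i\le\ell}\binom ki4^i\le\Big(\frac{4ek}\ell\Big)^\ell.
\]

\begin{theorem}
\label{thm:lb}
There are absolute constants $c,C_0,\eps_0>0$ such that the following holds. Let $1\le w\le k$ and $1\le\ell\le\lceil k/100\rceil$ be integers, let $n\ge C_0k^416^{k/(\ell+1)}$, and let $0<\eps\le\eps_0$. Then
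\[
Q(n,k,\eps)\ge c\,D_w\min\Big\{\frac1{\eps^2},\ \frac{3^{w/2}}{k^3\Lambda\,\eps}\Big\}.
\]
\end{theorem}

\begin{corollary}
\label{cor:lb}
There is an absolute constant $C$ such that for $n\ge Ck^5$ and $0<\eps\le\eps_0$:
\begin{enumerate}
\item If $\eps\ge3^{-(3/8-\eta)k}$ for a fixed $\eta>0$, then $Q(n,k,\eps)=\Theta(4^k/\eps^2)$. The constant in the lower bound depends on $\eta$.
\item $Q(n,k,\eps)=\Omega(\min\{3.9^k/\eps^2,\ 6.19^k/\eps\})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=\min\{\lceil k/100\rceil,\lceil4k/\log(2k)\rceil\}$. Then $16^{k/(\ell+1)}=O(k)$ and $k^3\Lambda=2^{o(k)}$.

For the first claim, take $w=\max\{1,\lfloor3k/4\rfloor\}$. Then $D_w/4^k=\Pr[\mathrm{Bin}(k,3/4)\ge w]\ge1/2$, and $3^{w/2}/(k^3\Lambda)=\Omega(1/\eps)$. The matching upper bound is the learner of \cite{CNY23}.\footnote{The matrix which that learner obtains from state tomography need not be exactly unitary. Replacing it by the nearest unitary at most doubles the error.}

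For the second, take $w=\lceil0.84k\rceil$. Then $D_w\ge b^{k-o(k)}$ with $b=2^{\ent(0.84)}3^{0.84}>3.905$, and $3^{0.42}b>6.195$.
\end{proof}

\subsection{The Hard Instances}

Let $B=\lfloor n/k\rfloor$, and label $kB$ of the qubits by pairs $(j,b)\in[k]\times[B]$. The qubits with a given $j$ form \emph{block} $j$. A \emph{transversal} $S$ consists of one qubit from each block, and we identify it with $[k]$.

Let $\cP=\{x\in\{0,1,2,3\}^k:|x|\ge w\}$ and $D=|\cP|=D_w\ge3^k$. For $h\in\{\pm1\}^\cP$, put
\[
H_h=\alpha\sum_{x\in\cP}h_x\sigma_x,\qquad\text{where }\alpha=\frac{10\eps}{\sqrt D}.
\]
Thus $\|H_h\|_2=10\eps$. The junta $U_{S,h}$ applies $e^{iH_h}$ to $S$. For a given learner, let $\cI_S$ be the Holevo information about a uniformly random $h$ in its state after querying $U_{S,h}$.

\begin{lemma}
\label{lem:fano}
There is an absolute constant $c_0>0$ such that if $\eps^2\le c_0D/4^k$, then every learner that solves Problem~\ref{prob:main} has $\cI_S\ge0.18D$ for every transversal $S$.
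\end{lemma}

\begin{proof}
Call $h$ \emph{good} if $\|H_h\|_\infty\le1/10$. Every unit vector $\phi\in\mathbb C^{2^k}$ satisfies $\sum_x\bra\phi\sigma_x\ket\phi^2=2^k$. By Hoeffding's inequality,
\[
\Pr\big[|\bra\phi H_h\ket\phi|>1/20\big]\le2\exp\big(-2^k/(80000c_0)\big).
\]
The unit sphere has a $1/4$-net of size at most $81^{2^k}$, and $\|H_h\|_\infty$ is at most twice the maximum of $|\bra\phi H_h\ket\phi|$ over the net. So for small $c_0$, the vector $h$ is good with probability at least $0.9$.

Let $h'$ be a good vector for which $U_{S,h'}$ is closest to the learner's output. With probability at least $0.8$, the vector $h$ is good and the learner succeeds. In that case $\dist(U_{S,h},U_{S,h'})\le2\eps$, so $\|H_h-H_{h'}\|_2\le4\eps$ by Lemma~\ref{lem:exp}. This means that $h$ and $h'$ differ in at most $0.04D$ coordinates. Overall, the expected fraction of differing coordinates is below $1/4$. Fano's inequality for each coordinate and concavity give $\cI_S\ge(1-\ent(1/4))D\ge0.18D$.
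\end{proof}

\subsection{From Variance to Information}

View the qubits of the query registers as an array. Its \emph{columns} are the registers $t\in[m]$, each with its control $\nu_t$. Its \emph{rows} are the $n$ qubit positions. Given a transversal $S$ and a set $\cC$ of columns, the \emph{active system} consists of the controls and the qubits of $S$ in the columns outside $\cC$. For a $k$-qubit Hermitian $A$, define observables on the active system by
\[
J^\pm(A)=\sum_{t\notin\cC}\one[\nu_t=\pm1]\otimes A^{(t)},
\]
where $A^{(t)}$ acts on $S$ in column $t$. The next proposition is the only place where we use that $S$ is unknown. We prove it in Section~\ref{subsec:summary}.

\begin{proposition}[Every probe has a short summary]
\label{prop:summary}
Let $n$ and $\ell$ be as in Theorem~\ref{thm:lb}, let $\ket\psi$ be any probe with $m$ columns, and let $0<N\le\min\{m,4^k\}$. There is a random choice of a transversal $S$, a set $\cC$ of columns, and a POVM $\{F_\beta\}_{\beta\in\cB}$ acting trivially on the active system, such that:
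\begin{enumerate}
\item $\E|\cC|\le(k+1)N$ and $\E\log|\cB|=O(k^2N)$.
\item Draw $\beta$ with probability $\bra\psi F_\beta\ket\psi$, and let $\ket{\psi_\beta}$ be the normalization of $\sqrt{F_\beta}\ket\psi$. For each sign and each nonempty $T\subseteq[k]$,
\[
\E\sum_{x:\,\supp(x)=T}\Var_{\psi_\beta}[J^\pm(\sigma_x)]=O\Big(3^{|T|}m+\frac{k^3\Lambda^2m^2}N\Big).
\]
\end{enumerate}
\end{proposition}

The sum has $3^{|T|}$ terms, but the part of the bound that is quadratic in $m$ has no factor $3^{|T|}$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume first that $\eps^2\le c_0D/4^k$, and fix a successful $m$-query learner with probe $\ket\psi$. Put $N=c_1D/k^2$ for a small absolute constant $c_1$. Discarding the controls and the qubits of $S$ in all columns leaves a state independent of $h$. Hence $\cI_S\le2m\log(3\cdot2^k)$, and Lemma~\ref{lem:fano} gives $m\ge N$. Draw $S$, $\cC$, and $\{F_\beta\}$ from Proposition~\ref{prop:summary}, independently of $h$.

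\medskip\noindent\emph{Step 1: Paying for the summary.}
Let $O_h$ be the product of the queries outside $\cC$. It acts only on the active system. The other queries act on a system of dimension $(3\cdot2^k)^{|\cC|}$, and they have no effect once that system is discarded. By Fact~\ref{fact:holevo}(a),
\[
\cI_S\le\cI(O_h\psi)+O(k|\cC|).
\]
Now apply the isometry $\sum_\beta\sqrt{F_\beta}\otimes\ket\beta\ket\beta$, which commutes with $O_h$, and discard one copy of $\beta$. The remaining copy is classical and independent of $h$. Therefore
\[
\cI(O_h\psi)\le\E_\beta\cI(O_h\psi_\beta)+2\log|\cB|.
\]
Define $\gamma=\E\big[1-|\bra{\psi_\beta}O_h^\dagger O_{h^x}\ket{\psi_\beta}|\big]$, where the expectation is over all the choices above and a uniform $x\in\cP$. Lemma~\ref{lem:fano}, Fact~\ref{fact:holevo}(b), and concavity give
\[
0.18D\le O(k^2N)+D\ent(\gamma/2).
\]
Fix $c_1$ so that the first term on the right is at most $0.09D$. Then $\gamma=\Omega(1)$.

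\medskip\noindent\emph{Step 2: Flipping one sign.}
Let $\Phi^\pm_h(A)=\int_0^1e^{\mp iuH_h}Ae^{\pm iuH_h}du$. Duhamel's formula gives
\[
e^{\mp iH_h}e^{\pm iH_{h^x}}=\exp\big(\mp2i\alpha h_x\Phi_h^\pm(\sigma_x)\big)+O(\alpha^2)
\]
in operator norm. So $O_h^\dagger O_{h^x}$ is within $O(m\alpha^2)$ of
\[
\exp\Big(-2i\alpha h_x\big[J^+(\Phi^+_h(\sigma_x))-J^-(\Phi^-_h(\sigma_x))\big]\Big).
\]
Any observable $X$ satisfies $1-|\langle e^{iX}\rangle|\le\Var[X]/2$. Hence
\begin{equation}
\label{eq:gamma}
\gamma\le O(m\alpha^2)+\frac{4\alpha^2}D\sum_\pm\E\sum_{x\in\cP}\Var_{\psi_\beta}\big[J^\pm(\Phi_h^\pm(\sigma_x))\big].
\end{equation}

\medskip\noindent\emph{Step 3: Averaging over $h$.}
Fix a sign and drop it from the notation. Regard $\Phi_h$ as a contraction on the real inner product space of Hermitian matrices. Let $\Pi$ be the projection onto the span of $\{\sigma_x:x\in\cP\}$, and put $M=\E_h[\Phi_h\Pi\Phi_h^\top]$.

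Conjugation by a Pauli operator commutes with $\Pi$ and preserves the distribution of $H_h$, so it commutes with $M$. Thus $M$ is diagonal in the Pauli basis. Its diagonal entries lie in $[0,1]$, and $M_{00}=0$ because $\Phi_h^\top(I)=I$. For $z\notin\cP$,
\[
M_{zz}=\E_h\|\Pi(\Phi_h^\top\sigma_z-\sigma_z)\|_2^2\le100\eps^2,
\]
since $\|e^{iuH}\sigma_ze^{-iuH}-\sigma_z\|_2\le2|u|\|H\|_2$. The map $A\mapsto\Var_{\psi_\beta}[J(A)]$ is a nonnegative quadratic form that does not depend on $h$. It follows that
\[
\E_h\sum_{x\in\cP}\Var_{\psi_\beta}[J(\Phi_h(\sigma_x))]
\le\sum_{z\in\cP}\Var_{\psi_\beta}[J(\sigma_z)]+100\eps^2\sum_{z\ne0}\Var_{\psi_\beta}[J(\sigma_z)].
\]
There are at most $D/3^w$ sets $T$ with $|T|\ge w$, and $2^k$ sets in all. Substituting Proposition~\ref{prop:summary} and the values of $\alpha$ and $N$ into \eqref{eq:gamma} gives
\[
\gamma=O\left(\frac{m\eps^2}D+\frac{k^5\Lambda^2m^2\eps^2}{3^wD^2}+\frac{m\eps^2}D\cdot\frac{4^k\eps^2}D+\Big(\frac{m\eps^2}D\Big)^2\frac{k^5\Lambda^22^k}D\right).
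\]
We have $4^k\eps^2/D\le c_0$. Also $\ell\le\lceil k/100\rceil$ implies $\Lambda=O(1.08^k)$, so $k^5\Lambda^22^k/D=O(1)$. If $m$ were below the bound in the theorem, we would therefore have $\gamma=O(c)$. For small $c$ this contradicts Step~1.

\medskip\noindent\emph{Step 4: The remaining values of $\eps$.}
Set $\eps_0=\sqrt{c_0/2}$. Since $D_{\lceil k/2\rceil}\ge4^k/2$, the case already proved applies to accuracy $\eps_0$ and threshold $\lceil k/2\rceil$. As $3^{k/4}/(k^3\Lambda)=\Omega(1)$, it gives $Q(n,k,\eps)\ge Q(n,k,\eps_0)=\Omega(4^k)$. If $\eps^2>c_0D_w/4^k$, then $D_w/\eps^2<4^k/c_0$, so the theorem follows after decreasing $c$.
\end{proof}

\subsection{Constructing the Summary}
\label{subsec:summary}

Consider the following thought experiment. Measure every control of $\ket\psi$ in the standard basis, and apply a random Pauli measurement to every qubit of the array. Write $Y_{u,t}$ for the outcome in row $u$ and column $t$.

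Let $\rho=N/m$. Choose a set $\cC_u\subseteq[m]$ for each row $u=(j,b)$, and one more set $\cC_0\subseteq[m]$. Each set contains each column independently with probability $\rho$. Choose a uniformly random transversal $S=\{u_1,\dots,u_k\}$. All these choices are independent of each other and of the outcomes. Put
\[
\cC=\cC_0\cup\cC_{u_1}\cup\dots\cup\cC_{u_k},
\]
so that $\E|\cC|\le(k+1)N$.

For $u=(j,b)$, let $\cF_u$ be the $\sigma$-algebra generated by the outcomes and the sets of the rows $(j,b')$ with $b'<b$. Define the masked outcome, its \emph{prediction}, and its \emph{residual} by
\[
y_{u,t}=\one[t\notin\cC_u]\,Y_{u,t},\qquad
p_{u,t}=\E\big[y_{u,t}\bigm|\cF_u,\ \cC_u,\ (Y_{u,s})_{s\in\cC_u}\big],\qquad
\Delta_{u,t}=y_{u,t}-p_{u,t}.
\]
These do not depend on $S$ or $\cC_0$. If $t\notin\cC_u$, the conditioning involves only other qubits, and otherwise $p_{u,t}=0$. So Fact~\ref{fact:monogamy} gives $\|p_{u,t}\|\le1$ and $\|\Delta_{u,t}\|\le4$.

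Fix a nonempty $T\subseteq[k]$. Consider the tensor
\[
y_t=\Big(\prod_{j\in[k]\setminus T}\one[t\notin\cC_{u_j}]\Big)\bigotimes_{j\in T}\big(p_{u_j,t}+\Delta_{u_j,t}\big),
\]
whose coordinates are indexed by the $x$ with $\supp(x)=T$. Expand it as $y_t=Z_t+R_t$, where $Z_t$ collects the terms with at most $\ell$ residual factors. Then $\|Z_t\|\le\Lambda$ and $\|R_t\|\le5^k$. The main estimate says that the remainders are nearly orthogonal.

\begin{lemma}
\label{lem:remainder}
Let $\E_S$ denote the average over $S$ with everything else fixed. Then
\[
\E\sum_{s\ne t}\Big|\E_S\langle R_s,R_t\rangle\Big|=O\Big(3^{|T|}m+\frac{k^3\Lambda^2m^2}N\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:summary}]
We treat the sign $+$, as the other is identical. Let $\omega$ consist of the outcomes in rows outside $S$, together with the outcomes and controls in the columns of $\cC$. Obtaining $\omega$ does not touch the active system. Define
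\[
\mu=\frac{1-\rho}\rho\sum_{t\in\cC_0}\one[\nu_t=1]\,Z_t.
\]
Once $S$ and the sets are fixed, $\mu$ is a function of $\omega$. This uses the fact that the rows before $u_j$ in block $j$ lie outside $S$. We show that $\mu_x$ predicts $J^+(\sigma_x)$. Put
\[
X_t=\one[\nu_t=1]\Big(\one[t\notin\cC_0]\,y_t-\frac{1-\rho}\rho\one[t\in\cC_0]\,Z_t\Big).
\]
Write $\langle\cdot\rangle_\omega$ for expectation in the state of the active system given $\omega$. Expand both $\langle(J^+(\sigma_x)-\mu_x)^2\rangle_\omega$ and $\E[(\sum_tX_t)_x^2\mid\omega]$. Since random Pauli measurements are unbiased, the expansions agree except for the terms that pair a column $t\notin\cC_0$ with itself. In the first expansion, each such term is at most $1$. Summing over $x$ gives
\[
\E\sum_{\supp(x)=T}\big\langle(J^+(\sigma_x)-\mu_x)^2\big\rangle_\omega
\le3^{|T|}m+\E\sum_{t\in\cC_0}\|X_t\|^2+\E\sum_{s\ne t}\langle X_s,X_t\rangle.
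\]
The middle term is at most $\Lambda^2m/\rho=\Lambda^2m^2/N$. In the last term, average over $\cC_0$ first. With everything else fixed, the $X_t$ are independent with means $(1-\rho)\one[\nu_t=1]R_t$. Averaging next over $S$, which is independent of the controls, bounds this term by the quantity in Lemma~\ref{lem:remainder}.

It remains to compress $\omega$. Let $\widetilde p_{u,t}$ be $p_{u,t}$ with each coordinate rounded towards zero to a multiple of $2^{-k}$. The summary $\beta$ lists $\nu_t$, $y_{u_j,t}$, and $\widetilde p_{u_j,t}$ for all $t\in\cC_0$ and $j\in[k]$. It has $O(k^2|\cC_0|)$ bits, and it depends on neither $T$ nor the sign. Let $F_\beta$ be the sum of the POVM elements of those $\omega$ that have summary $\beta$.

Using $\widetilde p$ in place of $p$ moves each $Z_t$ by at most $2^{1-k}k\Lambda$. It turns $\mu$ into a function $\widetilde\mu$ of $\beta$. Since $\E|\cC_0|^2\le N^2+N$ and $N\le4^k$,
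\[
\E\|\mu-\widetilde\mu\|^2\le4^{1-k}k^2\Lambda^2\,\E|\cC_0|^2/\rho^2=O(k^2\Lambda^2m^2/N).
\]
The state of the active system in $\psi_\beta$ is the mixture of its states given the various $\omega$ with summary $\beta$. A variance is at most the mean squared deviation from any constant, so
\[
\E\Var_{\psi_\beta}[J^+(\sigma_x)]\le2\E\big\langle(J^+(\sigma_x)-\mu_x)^2\big\rangle_\omega+2\E(\mu_x-\widetilde\mu_x)^2.
\]
Summing over $x$ completes the proof.
\end{proof}

To prove Lemma~\ref{lem:remainder}, we associate two random $m\times m$ matrices with each block $j$:
\[
K_j(s,t)=\frac1B\sum_{u\in\text{block }j}\E[\Delta_{u,s}\cdot\Delta_{u,t}\mid\cF_u],\qquad
G_j(s,t)=\frac1B\sum_{u\in\text{block }j}\E[y_{u,s}\cdot y_{u,t}\mid\cF_u].
\]

\begin{lemma}
\label{lem:blocks}
The following hold with probability one.
\begin{enumerate}
\item $\sum_{s,t}K_j(s,t)^2\le81m^2/N$.
\item For each $s$, the $r$-th largest of the numbers $|G_j(s,t)|$ with $t\ne s$ is at most $1+2/r$.
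\end{enumerate}
\end{lemma}

\begin{proof}
Fix a row $u$ and condition on $\cF_u$. The matrix $K(s,t)=\E[\Delta_{u,s}\cdot\Delta_{u,t}]$ is positive semidefinite with trace at most $9m$. Let $a\in\mathbb R^m$. The conditional expectation $\sum_ta_tp_{u,t}$ predicts $\sum_ta_ty_{u,t}$ at least as well in mean square as $\frac{1-\rho}\rho\sum_{t\in\cC_u}a_tY_{u,t}$ does. Hence
\[
a^\top Ka\le\E\Big\|\sum_ta_t\Big(1-\frac{\one[t\in\cC_u]}\rho\Big)Y_{u,t}\Big\|^2=9\,\frac{1-\rho}\rho\,\|a\|^2.
\]
The cross terms vanish because the scalar weights have mean zero and are independent of each other and of the outcomes. So $\Tr K^2\le(9/\rho)\cdot9m=81m^2/N$. The first claim follows by convexity.

Given $\cF_u$, row $u$ is in some quantum state, and for $s\ne t$ we have $\E[y_{u,s}\cdot y_{u,t}]=(1-\rho)^2\E[Y_{u,s}\cdot Y_{u,t}]$. Fix $s$. By Fact~\ref{fact:monogamy}, each $G_j(s,t)$ with $t\ne s$ is at most $1$, and any $r$ of them sum to at least $-(r+2)$. So it is impossible for $r$ of them to exceed $1+2/r$ in absolute value.
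\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remainder}]
Fix $s\ne t$. For $f,g\in\{y,p,\Delta\}$, write
\[
[f,g]_j=\frac1B\sum_{u\in\text{block }j}f_{u,s}\cdot g_{u,t}.
\]
The rows $u_j$ are independent. So the $\E_S$-average of the inner product of two masked product tensors equals the product over $j\in T$ of the corresponding brackets, times a number in $[0,1]$ that comes from the masks.

Each of the four quantities
\[
[y,y]_j-G_j(s,t),\qquad[\Delta,\Delta]_j-K_j(s,t),\qquad[\Delta,p]_j,\qquad[p,\Delta]_j
\]
is an average of $B$ martingale differences bounded by $32$. For the last two, this holds because a residual has mean zero given the data that determine all predictions in its row. Let $\xi=4^{-k/(\ell+1)}/(4k)$. Call $(s,t)$ \emph{typical} if, for all $j$, these quantities are at most $\xi$ in absolute value.

We have $B\xi^2\ge C_0k/32$. By Azuma's inequality, $(s,t)$ is atypical with probability at most $8k\exp(-B\xi^2/2048)$, which is at most $100^{-k}$ for large $C_0$. Since $|\langle R_s,R_t\rangle|\le25^k$, atypical pairs contribute at most $4^{-k}m^2\le m^2/N$ in expectation.

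Now let $(s,t)$ be typical, and put $\kappa(s,t)=\max_j|K_j(s,t)|$. By Lemma~\ref{lem:blocks},
\begin{equation}
\label{eq:kappa}
\sum_{s,t}\kappa(s,t)^2\le81km^2/N.
\end{equation}

\medskip\noindent\textbf{Case 1:} $\kappa\le1/(4k)$. Put $\zeta=4\max\{\kappa,\xi\}\le1/k$. For each $j$,
\[
|[\Delta,\Delta]_j|+|[\Delta,p]_j|+|[p,\Delta]_j|\le\kappa+3\xi\le\zeta\qquad\text{and}\qquad|[p,p]_j|\le1.
\]
Group the terms of $\E_S\langle R_s,R_t\rangle$ by the set of blocks in which at least one side has a residual. This set has more than $\ell$ elements. As $\ell\ge1$,
\[
\Big|\E_S\langle R_s,R_t\rangle\Big|\le\sum_{i>\ell}\binom ki\zeta^i\le(k\zeta)^{\ell+1}\le16k^2\kappa^2+4^{-k}.
\]
By \eqref{eq:kappa}, these pairs contribute $O(k^3m^2/N)$.

\medskip\noindent\textbf{Case 2:} $\kappa>1/(4k)$. By \eqref{eq:kappa}, there are $O(k^3m^2/N)$ such pairs. We substitute $R=y-Z$ and bound the four resulting terms. First, $|\langle Z_s,Z_t\rangle|\le\Lambda^2$. Next, $|[y,\Delta]_j|\le12$, $|[y,p]_j|\le1+\xi$, and $(1+\xi)^k\le2$, so
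\[
\Big|\E_S\langle y_s,Z_t\rangle\Big|\le2\sum_{i\le\ell}\binom ki12^i\le2\Lambda^2.
\]
The same holds for $\langle Z_s,y_t\rangle$. Finally, write $q=|T|$. By the AM--GM inequality,
\[
\Big|\E_S\langle y_s,y_t\rangle\Big|\le2\prod_{j\in T}\max\{1,|G_j(s,t)|\}
\le2e+\frac2q\sum_{j\in T}|G_j(s,t)|^q\,\one\big[|G_j(s,t)|>1+1/q\big].
\]
Apart from the last sum, each pair in this case contributes $O(\Lambda^2)$, for a total of $O(k^3\Lambda^2m^2/N)$. For the last sum, fix $s$ and $j$. By Lemma~\ref{lem:blocks}, fewer than $2q$ values of $t$ satisfy the indicator. The largest has $|G_j(s,t)|\le3$ and the others have $|G_j(s,t)|\le2$. Their total is at most $3^q+2q2^q\le3\cdot3^q$. Summing over $s$ and averaging over $j$ gives $O(3^qm)$.
\end{proof}

\section{Learning Non-Adaptively with $O(k^240^{k/2}/\eps)$ Queries}
\label{sec:ub}

\begin{theorem}
\label{thm:ub}
For all integers $n\ge k\ge1$ and $L\ge1$, there is a non-adaptive algorithm that makes $O(k^24^kL)$ forward queries to a quantum $k$-junta $U$ and, with probability at least $9/10$, outputs a quantum $k$-junta $\widetilde U$ with
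\[
\dist(U,\widetilde U)^2=O\Big(\frac{\E[\min\{3^{\mathbf w},L\}]}{L^2}\Big),\qquad\text{where }\mathbf w\sim\mathrm{Bin}(k,3/4).
\]
\end{theorem}

\begin{corollary}
\label{cor:ub}
For all $n\ge k$ and $0<\eps\le1$, we have $Q(n,k,\eps)=O(k^240^{k/2}/\eps)$. If $0<\eta\le1/4$ and $\eps\le3^{-(3/8+\eta)k}$, then $Q(n,k,\eps)=O(k^2e^{-2\eta^2k}\cdot4^k/\eps^2)$.
\end{corollary}

\begin{proof}
Since $\E3^{\mathbf w}=(5/2)^k$, some $L=O((5/2)^{k/2}/\eps)$ gives the first claim. For the second, Hoeffding's inequality gives $\E\min\{3^{\mathbf w},L\}\le3^{(3/4+\eta)k}+Le^{-2\eta^2k}$. So it suffices to take
\[
L=O\big(3^{(3/8+\eta/2)k}/\eps+e^{-2\eta^2k}/\eps^2\big)=O\big((3^{-\eta k/2}+e^{-2\eta^2k})/\eps^2\big).
\]
For $\eta\le1/4$ we have $3^{-\eta/2}\le e^{-2\eta^2}$.
\end{proof}

From now on, $S$ is a set of $k$ qubits supporting $U$, and $\delta=1/(10\sqrt L)$.

Let $\ket{\phi_0}$ have Bloch vector $(1,1,1)/\sqrt3$. For $a\in\{0,1,2,3\}^n$, put $\ket{\phi_a}=\sigma_a\ket{\phi_0}^{\otimes n}$. Let $\chi_x(a)$ be $1$ if $\sigma_x$ and $\sigma_a$ commute, and $-1$ otherwise. The functions $\chi_x$ are orthonormal under the uniform distribution. For Hermitian $H$,
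\begin{equation}
\label{eq:fourier}
f(a):=\bra{\phi_a}H\ket{\phi_a}=\sum_x3^{-|x|/2}\widehat H(x)\chi_x(a).
\end{equation}
If $\|H\|_\infty\le\delta$, then expanding $\cos H$ and $\sin H$ shows that every density matrix $\omega$ satisfies
\begin{equation}
\label{eq:phase}
|\Tr\omega e^{iH}|\ge1-\frac1{200L}\qquad\text{and}\qquad\arg\Tr\omega e^{iH}=\Tr\omega H+O(L^{-3/2}).
\end{equation}
This argument lies in $[-\delta,\delta]$.

\subsection{The Subroutines}

The first subroutine uses Pauli sampling and state tomography, as in \cite{CNY23}. To control the operator norm, we use the observation from \cite{HKOT23} that the tomography error points in a random direction.

\begin{lemma}[Coarse estimate]
\label{lem:coarse}
From $O(k4^kL)$ CJ states one can compute $T_0\subseteq S$ and a unitary $V$ on $T_0$ such that, with probability at least $0.97$:
\begin{enumerate}
\item $\Inf_{\overline{T_0}}[U]\le1/(4^kL)$; and
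\item up to a phase, $V^\dagger U=e^{iH}$ for a traceless Hermitian $H$ on $S$ with $\|H\|_\infty\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0$ be the union of the supports of $M$ Pauli samples. Then
\[
\E\Inf_{\overline{T_0}}[U]\le\sum_{j\in S}\Inf_j[U](1-\Inf_j[U])^M\le k/M.
\]
For any small constant $c_2$, some $M=O(k4^kL)$ gives $\Inf_{\overline{T_0}}[U]\le c_2/(4^kL)$ with probability $0.99$. Let $A=\Pi_{T_0}U/\|\Pi_{T_0}U\|_2$. Operators on $S$ satisfy $\|\cdot\|_\infty\le2^{k/2}\|\cdot\|_2$, so $\|A-U\|_\infty\le\delta/20$ for small $c_2$. If $T_0$ is empty, take $\widetilde A=I$, which equals $A$ up to a phase, and skip the next paragraph.

Restricting further CJ states to $T_0$ yields copies of the coefficient vector of $A$, each with probability at least $1/2$. On $M'$ copies, the covariant pure state measurement \cite{Hay98} returns, up to a phase, the coefficient vector of
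\[
\widetilde A=\sqrt{1-\gamma}\,A+\sqrt\gamma\,\Xi.
\]
Here $\E\gamma\le4^k/M'$, and $\Xi$ is uniform among operators on $T_0$ that are orthogonal to $A$ and have $\|\Xi\|_2=1$. Let $G$ be a matrix of independent standard complex Gaussians, and $G^\perp$ its component orthogonal to $A$. The direction of $G^\perp$ is distributed as $\Xi$ and is independent of its norm. By Jensen's inequality and the standard bound on $\E\|G\|_\infty$,
\[
\E\|\Xi\|_\infty=\frac{\E\|G^\perp\|_\infty}{\E\|G^\perp\|_2}\le\frac{\E\|G\|_\infty}{\E\|G^\perp\|_2}=O(1).
\]
So $O(4^kL)$ CJ states give $\|\widetilde A-A\|_\infty\le\delta/20$ with probability $0.98$.

Let $V$ be the unitary polar factor of $\widetilde A$. The singular values of $\widetilde A$ lie within $\delta/10$ of $1$, so $\|V-U\|_\infty\le\delta/5$ up to a phase. The eigenphases of $V^\dagger U$ are then at most $\pi\delta/10$ in absolute value. Subtracting their mean gives $H$.
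\end{proof}

Assume from now on that this step has succeeded. We apply $V^\dagger$ to each remaining query register \emph{after} its query, which has the effect of querying $W=e^{iH}$. For $T\supseteq T_0$ we have $\Pi_T(V^\dagger U)=V^\dagger\Pi_TU$. So \eqref{eq:inf} and Lemma~\ref{lem:exp} give
\begin{equation}
\label{eq:compare}
\Inf_{\overline T}[U]=\Inf_{\overline T}[W]\le\Inf_{\overline T}[H]\le4\Inf_{\overline T}[U].
\end{equation}
Write $z(a)=\bra{\phi_a}W\ket{\phi_a}$. The probes in the next three lemmas depend only on $n$, $k$, $L$, and random coins.

\begin{lemma}[Finding weakly relevant qubits]
\label{lem:support}
With $O(k4^kL)$ parallel queries one can find a set $T$ with $T_0\subseteq T\subseteq S$ such that $\Inf_{\overline T}[H]=O(1/L^2)$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Repeat the following $O(k4^k)$ times. Choose $r\in[L]$ uniformly. For each $j\in[n]$, prepare
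\[
\ket g=\frac12\sum_{b=0}^3\ket b\otimes(\sigma_b\ket{\phi_0})^{\otimes r}
\]
on an ancilla and qubit $j$ of $r$ query registers. After the queries, test for each $j$ whether its state is still $\ket g$. Let $T$ consist of $T_0$ and every $j$ that fails some test. Qubits outside $S$ never fail.

Let $\pi_j$ be the probability that $j\in S$ fails in one repetition. The span of the vectors $\ket a\ket{\phi_a}^{\otimes r}$ is a tensor product over $j$ of subspaces containing $\ket g$, so its projector commutes with the tests. The output has amplitudes $2^{-n}z(a)^r$ on these vectors. Therefore
\[
\pi_j\ge\tfrac12\E|z(a)^r-z(a')^r|^2,
\]
where $a$ is uniform and $a'$ is $a$ with coordinate $j$ resampled. By \eqref{eq:phase}, $|z(a)|^r\ge0.99$. Also $\E_r|e^{ir\theta}-1|^2=\Omega(\min\{1,L^2\theta^2\})$ for $|\theta|\le\pi$. Using \eqref{eq:phase} for the arguments, we get
\begin{equation}
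\label{eq:detect}
\E\min\{1,L^2(f(a)-f(a'))^2\}\le C_1(\pi_j+1/L)
\end{equation}
for an absolute constant $C_1$.

If $L\le C_14^{k+2}$, the lemma already follows from Lemma~\ref{lem:coarse} and \eqref{eq:compare}. Suppose $L$ is larger. With probability $0.99$, the set $T$ contains every $j$ with $\pi_j\ge4^{-k-2}/C_1$. For $j\in S\setminus T$, the right side of \eqref{eq:detect} is then less than $4^{-k-1}$. The difference $f(a)-f(a')$ is determined by $(a_S,a'_j)$, which takes $4^{k+1}$ equally likely values. So the minimum in \eqref{eq:detect} never equals $1$. By \eqref{eq:fourier},
\[
3^{-k}\Inf_j[H]\le\E(f(a)-f(a'))^2\le4^{-k}/L^2.
\]
Summing over $j\in S\setminus T$ gives $\Inf_{\overline T}[H]\le k(3/4)^k/L^2=O(1/L^2)$.
\end{proof}

\begin{lemma}[Phase estimation]
\label{lem:phase}
For a string $a$ chosen in advance, there is an experiment with $L$ parallel queries that reports success with probability at least $0.9$. Conditioned on success, it outputs a real number $F$ with $\E(F-f(a))^2=O(L^{-2})$ and $|\E F-f(a)|=O(L^{-3/2})$.
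\end{lemma}

\begin{proof}
Prepare a counter in the sine state \cite{BDM99}, with amplitudes $s_r=\sqrt{2/(L+2)}\sin\frac{\pi(r+1)}{L+2}$ for $0\le r\le L$. Controlled on $r$, prepare the first $r$ query registers in $\ket{\phi_a}$ and the others as halves of EPR pairs. After the queries, undo the controlled preparation. Report success if everything but the counter is back in its initial state.

Up to a global phase, the unnormalized state of the counter is then $\sum_rs_r\lambda_re^{ir\theta}\ket r$, where
\[
\lambda_r=|z(a)|^r|\tau(W)|^{L-r}\qquad\text{and}\qquad\theta=\arg z(a)-\arg\tau(W).
\]
By \eqref{eq:phase}, $\lambda_r\in[0.99,1]$, $|\lambda_{r+1}-\lambda_r|=O(1/L)$, and $\theta=f(a)+O(L^{-3/2})$. In particular, the success probability is at least $0.9$.

Let $s'_r$ be the normalization of $s_r\lambda_r$, extended by zero to all integers. Perform the canonical phase measurement, with outcome $F\in(-\pi,\pi]$. The error $\vartheta=F-\theta$, reduced modulo $2\pi$ to $(-\pi,\pi]$, has the even density $|\sum_rs'_re^{-ir\vartheta}|^2/(2\pi)$. Hence $\E\vartheta=0$ and
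\[
\frac4{\pi^2}\E\vartheta^2\le\E|e^{i\vartheta}-1|^2=\sum_r(s'_{r+1}-s'_r)^2=O(L^{-2}).
\]
As $|\theta|\le1$, we have $F-\theta=\vartheta$ unless $|\vartheta|\ge2$, which has probability $O(L^{-2})$. Both bounds follow.
\end{proof}

The last subroutine is a classical shadow estimator \cite{HKP20}.

\begin{lemma}[Estimates from CJ states]
\label{lem:shadow}
Given $T$ and $4^kL$ CJ states of $W$, one can produce real estimates of $\widehat H(x)$ for all $x\ne0$ supported in $T$. Each has variance $O(1/(4^kL))$, and their squared biases sum to $O(L^{-3})$.
\end{lemma}

\begin{proof}
Restrict each copy to $T$, and record $0$ for every $x$ if this fails. Otherwise let $q=4^{|T|}$, and measure with the uniform POVM $\{q\ket u\bra u\,du\}$. Record $(q+1)\operatorname{Im}(\overline{u_0}u_x)$, where the $u_x$ are the coordinates of $u$ in the Bell basis. Average the records over the copies.

On a state $\ket\varphi$, the outcome satisfies $(q+1)\E\ket u\bra u=I+\ket\varphi\bra\varphi$. So each record has mean $\operatorname{Im}(\overline{\widehat W(0)}\widehat W(x))$. This is the Pauli coefficient at $x$ of
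\[
\frac{\overline{\tau(W)}W-\tau(W)W^\dagger}{2i}=H+O(\delta^3),
\]
where the error is in operator norm. Parseval's identity gives the bound on the biases. By H\"older's inequality, each record has second moment at most $(q+1)^2q\int|u_0|^6du\le6$.
\end{proof}

\subsection{The Learner}

\begin{algorithm}[ht]
\caption{Non-Adaptive Junta Learner}
\label{alg:learner}
\textbf{Input:} One round of forward queries to a quantum $k$-junta $U$, and an integer $L\ge1$\\
\textbf{Output:} A classical description of a unitary
\begin{enumerate}
\item Draw $O(k4^k)$ uniform strings $a\in\{0,1,2,3\}^n$. For each, prepare $O(k)$ copies of the probe of Lemma~\ref{lem:phase}. Also prepare the probes of Lemmas~\ref{lem:coarse}, \ref{lem:support}, and~\ref{lem:shadow}. Make all the queries.
\item Compute $V$ by Lemma~\ref{lem:coarse}, apply $V^\dagger$ to the remaining query registers, and compute $T$ by Lemma~\ref{lem:support}.
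\item For each $b\in\{0,1,2,3\}^T$, take the first string $a$ with $a_T=b$. Let $F(b)$ be the output of its first successful experiment. Abort if there is no such string or experiment.
\item For each $x\ne0$ supported in $T$, set $\widetilde h_x=3^{|x|/2}4^{-|T|}\sum_b\chi_x(b)F(b)$ if $3^{|x|}\le L$. Otherwise let $\widetilde h_x$ be the estimate from Lemma~\ref{lem:shadow}.
\item Output $Ve^{i\widetilde H}$, where $\widetilde H=\sum_x\widetilde h_x\sigma_x$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Algorithm~\ref{alg:learner} makes $O(k^24^kL)$ queries, all in Step~1. Condition on values of $V$ and $T$ that satisfy Lemmas~\ref{lem:coarse} and~\ref{lem:support}. With suitable constants, a union bound shows that Step~3 aborts with probability at most $0.02$. So we may analyze a version with unlimited strings and experiments, which agrees with the algorithm whenever the latter does not abort.

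In that version the $F(b)$ are independent, and the string used for $b$ is uniform outside $T$. Let $f_T(b)=\E[f(a)\mid a_T=b]$. By \eqref{eq:fourier}, $\E(f(a)-f_T(a_T))^2\le\Inf_{\overline T}[H]=O(L^{-2})$. Together with Lemma~\ref{lem:phase}, this gives
\[
\E F(b)=f_T(b)+O(L^{-3/2})\qquad\text{and}\qquad4^{-|T|}\sum_b\Var[F(b)]=O(L^{-2}).
\]
If $3^{|x|}\le L$, it follows that $\widetilde h_x$ has variance $O(3^{|x|}4^{-|T|}L^{-2})$. By Parseval's identity, the squared biases of these estimates sum to at most $L\cdot O(L^{-3})$. If $3^{|x|}>L$, then Lemma~\ref{lem:shadow} gives variance $O(L\cdot4^{-|T|}L^{-2})$ and total squared bias $O(L^{-3})$. The coefficients not supported in $T$ contribute $\Inf_{\overline T}[H]$. Altogether,
\[
\E\|\widetilde H-H\|_2^2=O(L^{-2})\cdot4^{-|T|}\sum_{\supp(x)\subseteq T}\min\{3^{|x|},L\}\le O(L^{-2})\cdot\E\min\{3^{\mathbf w},L\},
\]
since $|T|\le k$. By Lemma~\ref{lem:exp}, $\dist(U,Ve^{i\widetilde H})\le\|\widetilde H-H\|_2$. Apply Markov's inequality with failure probability $0.01$. The total failure probability is at most $0.03+0.01+0.02+0.01<1/10$.
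\end{proof}

\section{Learning in Two Rounds with $O(k4^k/\eps)$ Queries}
\label{sec:two}

A \emph{two-round} learner runs one non-adaptive experiment and uses its classical outcome to choose a second. We need the following result for known support.

\begin{proposition}[{\cite{YRC20}; see \cite[Section 1.3]{HKOT23}}]
\label{prop:yrc}
For $0<\eps\le1$, there is a protocol that makes $O(d^2/\eps)$ parallel forward queries to a $d$-dimensional unitary $V$ and outputs a unitary $\widetilde V$ with $\E[1-|\tau(V^\dagger\widetilde V)|^2]\le\eps^2$. In particular, $\E\dist(V,\widetilde V)^2\le\eps^2$.
\end{proposition}

\begin{theorem}
\label{thm:two}
For all $n\ge k\ge1$ and $0<\eps\le1$, there is a two-round learner that makes $O(k4^k/\eps)$ forward queries to a quantum $k$-junta $U$ and, with probability at least $9/10$, outputs $\widetilde U$ with $\dist(U,\widetilde U)\le\eps$.
\end{theorem}

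\begin{proof}
Let $m=O(4^k/\eps)$ be enough queries for Proposition~\ref{prop:yrc} with accuracy $\eps/100$ on at most $k$ qubits. In the first round, run Lemmas~\ref{lem:coarse} and~\ref{lem:support} with $L=\lceil C_2/\eps\rceil$ for a large constant $C_2$. By \eqref{eq:compare}, with probability at least $0.96$ we obtain $T\subseteq S$ with
\[
\iota:=\Inf_{\overline T}[U]\le\min\{10^{-4}/m,\ \eps^2/4\}.
\]
The operator $\Pi_TU$ is a contraction. Write it as $V'A$, where $V'$ is a unitary on $T$ and $0\preceq A\preceq I$. Then $\tau(V'^\dagger U)=\tau(A)\ge\tau(A^2)=1-\iota$, so $\dist(U,V')\le\eps/2$.

In the second round, run Proposition~\ref{prop:yrc} on $T$, with the other qubits of each query register prepared as halves of EPR pairs. Precede every query by the same uniformly random Pauli operator $P$ on $T$. If $\ket\psi$ is the protocol's probe, the states produced by the oracles $U$ and $V'$ have overlap
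\[
\bra\psi(PAP)^{\otimes m}\ket\psi\ge1-\sum_{t=1}^m\bra\psi(I-PAP)^{(t)}\ket\psi.
\]
Since $\E[PAP]=\tau(A)I$, the mean overlap is at least $1-m\iota\ge1-10^{-4}$. The mean trace distance is therefore at most $0.015$. By Markov's inequality, the protocol returns $\widetilde V$ within distance $\eps/2$ of $V'P$ with probability at least $0.98$. Output $\widetilde VP$.
\end{proof}

\end{document}
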